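\documentclass[10pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\var}{var}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\title{\bf A Bijective Analysis of the Naimi--Tr\'ehel\\
Algorithm for Mutual Exclusion\\
(Path Reversal under Uniform Sequential Requests)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mutual exclusion algorithm of Naimi and Tr\'ehel maintains a rooted
$n$-node tree by {\em path reversal}. We give a short analysis of its steady
state when requests are independent, uniform over the nodes, and served one at
a time. List the nodes from the most recent requester to the least recent. A
request by the $k$-th node then acts as a {\em bijection} on the pairs (tree,
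list) in which parents precede their children, and the bijection displays the
cost as a sum of $k-1$ independent indicators. This gives the average message
complexity $H_{n-1}$. For $k=n$ it also gives the law of the cost stated by
Lavault, with mean $H_{n-1}$ and variance $H_{n-1}-H_{n-1}^{(2)}$. No encoding
of trees and no recurrence is needed. For a uniformly chosen requester, neither
the cost nor the number of messages has exactly that law, and we compute the
mean and variance of both.
\end{abstract}

\section{Introduction}
Suppose that $n$ sites, which communicate by messages, share a resource that
only one of them may use at a time. A {\em mutual exclusion algorithm} decides
whose turn it is, and is commonly judged by the number of messages that it
spends on a request. This number is $3(n-1)$ for Lamport's algorithm
\cite{lam}, $2(n-1)$ for that of Ricart and Agrawala \cite{ri}, and of order
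$\sqrt n$ for Maekawa's \cite{ma}.

The algorithm $\A$ of Naimi and Tr\'ehel \cite{tn,nta}, designed for complete
networks, brings the average down to $O(\log n)$. The right to use the resource
is a {\em token}. When no request is pending, every node except the token
holder has a pointer {\em Last} to another node, and these pointers form a tree
rooted at the holder. A request by a node $x$ travels along the pointers to the
root, which sends the token directly to $x$. Each node that receives the
request redirects its pointer to $x$. This change of the tree is a {\em path
reversal}, and its {\em cost} is the number of edges travelled. (A second
pointer, {\em Next}, queues overlapping requests and plays no part here.)

Ginat, Sleator and Tarjan \cite{gst} proved a tight logarithmic bound on the
amortized cost of path reversal. Naimi, Tr\'ehel and Arnold \cite{nta} obtained
the average number of messages, $H_{n-1}$,\footnote{We write
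$H_n=\sum_{j=1}^n 1/j$ and $H_n^{(2)}=\sum_{j=1}^n 1/j^2$, and $\gamma$ is
Euler's constant.} by encoding ordered trees as Dyck words and computing with
these words. Giorgetti \cite{gio} gave a formula for the stationary law of the
tree when the nodes have arbitrary weights.\footnote{The texts of \cite{nta}
and \cite{gio} were not available to us. The first is described after the
account in \cite{lav}, and the second from memory.} Lavault
\cite[Lemma~3.1 and Theorem~3.1]{lav} passed from trees to priority queues,
tournament trees and permutations, and solved a recurrence. His theorem states
that the average message complexity is $H_{n-1}$ and that the cost $C_n$
satisfies
\begin{equation}\label{eq:lav}
\E(z^{C_n})=\prod_{j=1}^{n-1}\frac{z+j-1}{j},\qquad
\E(C_n)=H_{n-1},\qquad \var(C_n)=H_{n-1}-H_{n-1}^{(2)}.
\end{equation}
The appendix of \cite{lav} reaches the mean by a shorter recurrence, but does
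not derive that recurrence from the evolution of the tree.

The present proof replaces these encodings and recurrences by one observation:
{\em a path reversal can be undone if one knows the order in which the nodes
had last been served}. Indeed, the former ancestors of the requester had been
served more recently than it, and its former children less recently. The
stationary law and the law of the cost both follow from this.

The statement to be proved needs some care, because Theorem~3.1 of \cite{lav}
specifies no request process and uses one symbol for the cost and for the
number of messages. We assume throughout that requests are independent, uniform
over the $n$ nodes and served one at a time, and we study the steady state
reached from an arbitrary initial tree. The average number of messages is then
$H_{n-1}$. All of (\ref{eq:lav}) holds for the cost of a request by the least
recently served node, and also for the number of nodes that point to the
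requester after any request. It does {\em not} hold for the cost of a uniformly
chosen request, or for its number of messages. For $n=2$, for instance, these
are uniform on $\{0,1\}$ and on $\{0,2\}$, while (\ref{eq:lav}) describes the
constant~$1$. Proposition~\ref{prop} gives the correct moments for every $n$.

Several ingredients are borrowed. Ordering the nodes by their last request is
the move-to-front rule; the same order underlies Allen and Munro's analysis of
move-to-root search trees \cite{am}. Our pairs (tree, list) are the
{\em decorated trees} that Eslava \cite{es} uses for a different rewiring
process. The law (\ref{eq:lav}) is classical as that of the root degree, and of
the depth of the last node, in a random recursive tree \cite{de,sm}. Our
contribution is the short proof through Theorem~\ref{bij}. We claim no priority
for the value $H_{n-1}$ or for the stationary law.

Section~2 defines path reversal and proves the bijection. Section~3 deduces the
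law of the cost and the message complexity. Section~4 lists what is left
untreated.

\section{A one-one correspondence between states}

\subsection{Path reversal}
Fix $n\ge2$, and let $T$ be a rooted tree on $[n]=\{1,\dots,n\}$, with no order
among siblings. Let $x=x_0,x_1,\dots,x_d$ be the path from a node $x$ to the
root. We call $x_1,\dots,x_d$ the {\em ancestors} of $x$. The {\em path
reversal} at $x$ makes $x$ the root and the parent of $x_1,\dots,x_d$. All
other nodes keep their parents. The {\em cost} is $d$. If $d\ge1$, algorithm
$\A$ sends $d+1$ messages, namely $d$ for the request and one for the token. If
$d=0$, it sends none.

\subsection{Lists, ranks and states}
A {\em state} is a pair $(T,\sigma)$, where $T$ is a rooted tree on $[n]$ and
$\sigma=(\sigma_1,\dots,\sigma_n)$ lists the nodes so that every parent
precedes its children. The node $\sigma_k$ has {\em rank} $k$, and $\sigma_1$
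is the root. Any tree can be completed to a state by listing its nodes in order
of depth.

A {\em request} by $x$ performs the path reversal at $x$ and moves $x$ to the
front of the list. The result is a state, because every new pointer leads to
$x$, which is now first, and the other nodes keep their relative order. The
list serves only for the analysis and has no effect on the tree. Once every
node has made a request, it runs from the most recently served node to the
least recently served.

\subsection{The correspondence}
Let $\Phi_k(T,\sigma)$ be the state produced by a request by the node of
rank~$k$.

\begin{theorem}\label{bij}
For each $k\in[n]$, the map $\Phi_k$ is a permutation of the set of states. The
cost of the request is the number of children of the root among the nodes of
ranks $2,\dots,k$ in the new state.
\end{theorem}

\begin{proof}
Let $x=\sigma_k$ and $B=\{\sigma_1,\dots,\sigma_{k-1}\}$. In the new state, $x$
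is the root and $B$ occupies the ranks $2,\dots,k$. Before the request, $B$
contains all the ancestors of $x$ and none of its children. So after the
request, {\em the children of $x$ in $B$ are exactly its former ancestors}.
This gives the cost.

It also lets us recover the old state from the new one. Return $x$ to rank $k$,
and link its children in $B$ into a path, in list order, leading down to $x$.
No other pointer was changed. Thus $\Phi_k$ is an injection of a finite set
into itself, hence a permutation.
\end{proof}

\section{Cost of path reversal and message complexity of $\A$}
From now on the requesters are independent and uniform on $[n]$, and each is
served before the next one asks. {\em Steady state} refers to the limit law at
the $t$-th request as $t\to\infty$, with $n$ fixed. All our variables take
finitely many values, so their moments converge along with their laws.

\subsection{Analysis}
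We use one textbook fact: a finite irreducible aperiodic Markov chain has a
unique stationary law, and converges to it from every initial state
\cite[Chapter~XV]{fe}.

\begin{lemma}\label{unif}
From any initial state, the law of the state converges to the uniform law on
all states.
\end{lemma}

\begin{proof}
Whatever the past, the rank of the next requester is uniform on $[n]$. Each
step therefore applies one of the permutations $\Phi_1,\dots,\Phi_n$, chosen
independently of the state, and so preserves the uniform law. The chain is
aperiodic because $\Phi_1$ is the identity.

Every step can be undone by further steps, since $\Phi_k^{-1}$ is a power of
$\Phi_k$. For irreducibility it is thus enough to lead all states to a common
one. First make node $1$ the root by a request. If it has a grandchild $v$,
with parent $u$, then requests by $u,v,1$, in this order, make $v$ a child of
$1$ and leave the rest of the tree as it was. Repeat until the tree is the star
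rooted at $1$. Requests by $1,2,\dots,n$ now produce a tree and a list that do
not depend on the initial state.
\end{proof}

In steady state, let $C_k$ be the cost of a request given that the requester
has rank $k$, and let $M_n$ be the number of messages of a request, without
conditioning. Put
$$P_k(z)=\prod_{j=1}^{k-1}\frac{z+j-1}{j}\qquad(k\ge1).$$

\begin{theorem}\label{main}
In the steady state of independent uniform requests served one at a time, the
average message complexity of $\A$ is $\E(M_n)=H_{n-1}$, and for $1\le k\le n$,
$$\E(z^{C_k})=P_k(z),\qquad \E(C_k)=H_{k-1},\qquad
\var(C_k)=H_{k-1}-H_{k-1}^{(2)}.$$
In particular the cost $C_n$ at the least recently served node satisfies
{\rm(\ref{eq:lav})}, and as $n\to\infty$,
$$\E(M_n)=\E(C_n)=\ln n+\gamma+O(n^{-1}),\qquad
\var(C_n)=\ln n+\gamma-\pi^2/6+O(n^{-1}).$$
\end{theorem}

\begin{proof}
A uniform state is obtained by choosing a uniform list and then, independently
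for $j=1,\dots,n-1$, a uniform parent for the node of rank $j+1$ among the $j$
nodes before it. Let $I_j$ be the indicator that this parent is the root. The
$I_j$ are independent, and $\Pr\{I_j=1\}=1/j$.

Given that the requester has rank $k$, the state before the request is uniform,
by Lemma~\ref{unif} and the independence of rank and state. By
Theorem~\ref{bij}, the state after the request is uniform too, and in terms of
its indicators
$$C_k=I_1+\cdots+I_{k-1}.$$
Now $I_j$ has generating function $(z+j-1)/j$, mean $1/j$ and variance
$1/j-1/j^2$, which gives the three formulas for $C_k$. The rank is uniform, and
the token is sent exactly when $k\ge2$, so
$$\E(M_n)=\frac1n\sum_{k=2}^{n}(H_{k-1}+1)
=\frac1n\sum_{j=1}^{n-1}\Big(\frac{n-j}{j}+1\Big)=H_{n-1}.$$
Finally, $H_{n-1}=\ln n+\gamma+O(n^{-1})$ and
$H_{n-1}^{(2)}=\pi^2/6+O(n^{-1})$.
\end{proof}

This completes the proof of the main result. The next statement supplies the
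correction announced in the Introduction.

\begin{proposition}\label{prop}
In the same steady state, let $D_n$ be the cost of a request, without
conditioning on the rank. The number $D_n+1$ of nodes on the reversed path has
generating function $P_{n+1}(z)$, and
$$\E(D_n)=H_n-1,\qquad \var(D_n)=H_n-H_n^{(2)},\qquad
\var(M_n)=H_{n-1}-H_{n-1}^{(2)}+\frac{2H_{n-1}}{n}.$$
\end{proposition}

\begin{proof}
Since $zP_k(z)=kP_{k+1}(z)-(k-1)P_k(z)$, we have
$$\E(z^{D_n+1})=\frac1n\sum_{k=1}^n zP_k(z)=P_{n+1}(z).$$
Hence $D_n+1$ has mean $H_n$ and variance $H_n-H_n^{(2)}$. The variable $M_n$
equals $D_n+1$, except that it is $0$ instead of $1$ when the requester is the
root, which has probability $1/n$. Therefore
$$\var(M_n)=H_n-H_n^{(2)}+H_n^2-\frac1n-H_{n-1}^2 ,$$
and it remains to substitute $H_n=H_{n-1}+1/n$ and
$H_n^{(2)}=H_{n-1}^{(2)}+1/n^2$.
\end{proof}

\paragraph{Remarks}
\begin{enumerate}
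\item In steady state, the number of nodes that point to the requester after
its request is $I_1+\cdots+I_{n-1}$, whatever its rank was. This number
therefore satisfies (\ref{eq:lav}) as well. In particular the average number of
messages equals the average number of children of the root, a property that
\cite{lav} attributes to Tr\'ehel.

\item The appendix of \cite{lav} starts from the recurrence
$\E(C_{k+1})=\frac1k\sum_{i=1}^{k}\big(\E(C_i)+1\big)$. With the indices read
as ranks, it expresses that the parent of the node of rank $k+1$ is uniform
among the $k$ nodes before it, independently of their own parents.
Lemma~\ref{unif} justifies this for $k<n$.
\end{enumerate}

\section{Conclusion and open problems}
Once the order of the last requests is recorded with the tree, a path reversal
at a given rank is a permutation of the states. Under uniform sequential
requests the steady state is therefore uniform, and the cost can be read off
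the children of the new root.

Two questions are not treated here. First, Lemma~\ref{unif} gives no useful
rate of convergence. How many requests are needed, starting from the star,
before the average number of messages is close to $H_{n-1}$? Second, when
requests overlap, a waiting node cannot ask again, and the choice of the next
requester may depend on the tree through the message delays. For which models
of delay does the uniform law survive?

\end{document}
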